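# Projection-Based Smooth Paths Sets Beyond the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract**

On the Stiefel manifold, projecting a tangent step onto the manifold gives the same point as projecting it onto the convex hull. We ask which other compact submanifolds satisfy this identity, and give a complete answer for connected spectral manifolds. For them, the identity holds as soon as every tangent step has a unique projection, and this happens only for convex hypersurfaces and an explicit list of orbits. For tall matrices, the only examples are spheres of invariant norms, Stiefel manifolds and rank-one matrices of fixed norm. On an arbitrary manifold, we show that the identity makes the projection a smooth paths set with optimal constants. We also characterize by a curvature inequality when a tangent step can be returned to the manifold without moving away from any feasible point. Finally, every compact Riemannian manifold has an isometric embedding that satisfies the identity.

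## 1 Introduction

The subject of this paper is the family of curves

$$\gamma_{x,v}(t)=\mathcal P_{\mathcal M}(x+tv),\qquad t\ge0,\tag{1.1}$$

where $\mathcal M\subseteq\mathbb R^n$ is a compact embedded submanifold, $x\in\mathcal M$, $v$ is a unit tangent vector at $x$, and $\mathcal P_{\mathcal M}$ is the nearest point projection. Absil and Malick [1] showed that the projection always defines a retraction for small steps, and studied its computation on spectral manifolds. For the Grassmannian, see also [12]. For long steps, however, (1.1) need not be single-valued or continuous.

The dynamic smoothing method (DSGM) of Beck and Rosset [2] takes as input a *smooth paths set*, which is a family of curves with uniform derivative bounds on the whole half-line. They prove that on the Stiefel manifold $\{x\in\mathbb R^{d\times p}:x^Tx=I\}$, the curves (1.1) form such a family, with constants $(\sqrt p+1,1)$. Their argument uses the identity

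$$\mathcal P_{\mathcal M}(x+v)=\mathcal P_{\operatorname{conv}\mathcal M}(x+v)\quad\text{for all }x\in\mathcal M,\ v\in T_x\mathcal M,\tag{1.2}$$

which we call the *hull identity*.

The identity appears earlier in Li et al. [13, Lemma 1], again for the Stiefel manifold. There it yields the Fejér-type inequality

$$\|y-u\|\le\|x+v-u\|\quad\text{for all }u\in\mathcal M,\tag{1.3}$$

with $y=\mathcal P_{\mathcal M}(x+v)$, which allows a Riemannian step to be analyzed like a projected step on a convex set. On the same manifold, Jiang et al. [10] obtained the dimension-free bounds $\|y-x\|\le\|v\|$ and $\|y-x-v\|\le\frac12\|v\|^2$. Both proofs of (1.2) use the fact that a tangent step leaves all singular values at least one, and so give no indication of how special the Stiefel manifold is.

We ask on which manifolds this construction works. We are not aware of an earlier treatment of the question.

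In Section 3 we consider arbitrary manifolds. We give a necessary and sufficient condition for (1.3) to be attainable by any choice of $y$. We show that single-valuedness of (1.1) already forces $\mathcal M$ onto the boundary of its convex hull. We also compute the exact smoothness constants under (1.2); for $d>p$, the constant $\sqrt p+1$ becomes $1$. Section 4 contains the main result, the classification of spectral manifolds (Theorem 4.1). Outside this class and the class of hypersurfaces, we do not obtain a necessary and sufficient condition for (1.2) itself. Section 5 shows that no such condition can be intrinsic.

## 2 Preliminaries and Notations

Throughout, $\mathbb R^n$ stands for any Euclidean space, and matrix spaces carry the Frobenius norm.

**Assumption 1.** $\mathcal M\subseteq\mathbb R^n$ is a compact $C^\infty$ embedded submanifold without boundary, of dimension at least one.

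### 2.1 Projections

Let $\mathcal H=\operatorname{conv}\mathcal M$. Its normal cone at $x\in\mathcal M$ is

$$C_x=\{\nu:\langle\nu,u-x\rangle\le0\text{ for all }u\in\mathcal M\},$$

and $\mathcal P_{\mathcal H}(z)=x$ if and only if $z-x\in C_x$.

By compactness, $\mathcal P_{\mathcal M}$ is continuous on any set on which it is single-valued. Also, $y\in\mathcal P_{\mathcal M}(z)$ means that $2\langle z,u-y\rangle\le\|u\|^2-\|y\|^2$ for all $u\in\mathcal M$. Hence

$$y\in\mathcal P_{\mathcal M}(z_j),\quad\|z_j\|\to\infty,\quad z_j/\|z_j\|\to e\quad\Longrightarrow\quad e\in C_y.\tag{2.1}$$

### 2.2 Manifolds

We write $T_x$ and $N_x$ for the tangent and normal spaces of $\mathcal M$, and $\mathrm{II}_x$ for the second fundamental form. Thus $\mathrm{II}_x(v,v)$ is the normal part of the acceleration of any curve in $\mathcal M$ passing through $x$ with velocity $v$. For $\nu\in N_x$, the shape operator $S_\nu$ is the symmetric operator on $T_x$ given by $\langle S_\nu v,w\rangle=\langle\nu,\mathrm{II}_x(v,w)\rangle$.

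If $w(t)$ is a tangent field and $\nu(t)$ is a normal field along a curve $x(t)$, then

$$\mathcal P_{N_x}w'=\mathrm{II}_x(x',w),\qquad\mathcal P_{T_x}\nu'=-S_\nu x'.\tag{2.2}$$

The field $\nu$ is *parallel* if $\mathcal P_{N_x}\nu'=0$. The largest normal curvature is

$$\rho=\max\{\|\mathrm{II}_x(v,v)\|:x\in\mathcal M,\ v\in T_x,\ \|v\|=1\},$$

so $\|S_\nu\|_2\le\rho\|\nu\|$. The optimality conditions for a maximum show that $C_x\subseteq N_x$ and that $S_\nu\preceq0$ for $\nu\in C_x$.

We use two facts about a compact connected manifold without boundary; see [8].

- **(T1)** A continuous self-map homotopic to the identity is onto, since its degree modulo 2 is one.
- **(T2)** For any point $p$, some continuous tangent field has no zero other than possibly $p$. (Move the finitely many zeros of a generic field into a coordinate ball centered at $p$, and extend radially from the boundary of the ball.)

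## 3 The Hull Identity

We compare three properties, each required for all $x\in\mathcal M$ and $v\in T_x$.

**Definition 3.1** (hull identity, uniqueness, Fejér property)**.**

- **(H)** $\mathcal P_{\mathcal H}(x+v)\in\mathcal M$.
- **(U)** $\mathcal P_{\mathcal M}(x+v)$ is a single point.
- **(F)** Some $y\in\mathcal M$ satisfies (1.3).

Since $\mathcal M\subseteq\mathcal H$, property (H) is the same as (1.2). It implies (U) and (F), because $\mathcal P_{\mathcal H}$ is single-valued and nonexpansive.

### 3.1 The Fejér Property

Property (F) asks for no regularity of $y$ as a function of $(x,v)$. Nevertheless, if any choice works, then the exponential map does.

**Theorem 3.1.** The following are equivalent.

(a) $\mathcal M$ satisfies (F).

(b) $-\mathrm{II}_x(v,v)\in C_x$ for all $x\in\mathcal M$ and $v\in T_x$.

(c) Inequality (1.3) holds with $y=\exp_x(v)$ for all $x\in\mathcal M$ and $v\in T_x$.

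*Proof.* Fix $x,v$ and let $c(t)=\exp_x(tv)$, so that $c''=\mathrm{II}(c',c')$.

Assume (a). Put $z_t=x+tv$ and let $y_t$ be the point provided by (F) for $z_t$. Taking $u=c(t)$ gives

$$\|y_t-c(t)\|\le\|z_t-c(t)\|=O(t^2).$$

Hence $(y_t-z_t)/t^2$ converges to some $w$ along a sequence $t\to0^+$. Along that sequence,

$$\frac{y_t-c(t)}{t^2}\to w-\tfrac12\mathrm{II}_x(v,v).$$

This limit lies in $T_x$, being a limit of rescaled chords whose endpoints tend to $x$.

Now write (1.3) as $\langle y_t-z_t,y_t+z_t-2u\rangle\le0$. Dividing by $t^2$ and passing to the limit gives $-w\in C_x\subseteq N_x$. Thus $w-\frac12\mathrm{II}_x(v,v)$ is both tangent and normal, so it vanishes. This proves (b).

Assume (b). The curve $z(s)=c(s)+(1-s)c'(s)$, the classical involute of $c$, joins $x+v$ to $\exp_x(v)$. Since $z'=(1-s)c''$ and $c''\perp c'$, for $u\in\mathcal M$ and $s\in[0,1]$ we have

$$\frac12\frac d{ds}\|z(s)-u\|^2=(1-s)\langle-c''(s),u-c(s)\rangle\le0.$$

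This proves (c), which clearly implies (a). □

**Example 3.1.** Let $\mathcal M$ be an orbit of a compact group of orthogonal maps. Suppose that every $v\in T_x$ can be written as $Xx$, where $X$ belongs to the Lie algebra and $\|Xu\|\le\|v\|$ for all $u\in\mathcal M$. Then

$$\langle X^2x,u-x\rangle=\|v\|^2-\langle Xx,Xu\rangle\ge0.$$

So $-X^2x\in C_x$. In particular, the acceleration $X^2x$ of $e^{tX}x$ is normal and equals $\mathrm{II}_x(v,v)$. Hence (F) holds.

This covers closed subgroups of $O(d)$ and orbits of tori, where $\|Xu\|$ is constant. It also covers flags represented as tuples $(P_1,\dots,P_k)$ of orthogonal projectors summing to $I$. Indeed, for skew-symmetric $X$,

$$\sum_i\|[X,P_i]\|^2=2\sum_{i\ne j}\|P_iXP_j\|^2\le2\|X\|^2,$$

and at a given flag we obtain equality by deleting the blocks $P_iXP_i$, which does not change the tangent vector.

**Example 3.2.** Property (F) does not imply (U). The closed curve $c(\theta)=(\cos\theta,\sin\theta,\cos5\theta,\sin5\theta)$ satisfies (F) by Example 3.1. Projecting $c(0)+tc'(0)$ amounts to maximizing

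$$\cos\theta+\cos5\theta+t(\sin\theta+5\sin5\theta).$$

The maximizer is $\theta=0$ at $t=0$ and tends to $\pi/2$ as $t\to\infty$. For $t\ge0$ it is never $\pi/4$ or $-\pi/2$, where the value is nonpositive. Thus it cannot move continuously, and (U) fails.

The next lemma gives a condition under which (F) does imply (H). On isospectral manifolds, the flow in its proof is a version of Brockett's double bracket flow [5].

**Lemma 3.1.** Suppose that (F) holds, and that parallel transport of normal vectors along any curve $x(t)$ maps $C_{x(s)}$ into $C_{x(t)}$. Then (H) holds.

*Proof.* Let $z\in x_0+T_{x_0}$, and solve

$$x'=\mathcal P_{T_x}(z-x),\qquad x(0)=x_0.$$

The field $\nu=z-x-x'$ is normal and $\nu(0)=0$. By (2.2) and Theorem 3.1,

$$\mathcal P_{N_x}\nu'=-\mathrm{II}_x(x',x')\in C_x.$$

Integrating in a parallel normal frame expresses $\nu(t)$ as an integral of elements of the closed convex cone $C_{x(t)}$. Hence $\nu(t)\in C_{x(t)}$.

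Since $\frac d{dt}\|z-x\|^2=-2\|x'\|^2$, there are times $t_j$ with $x'(t_j)\to0$ and $x(t_j)\to y\in\mathcal M$. Passing to the limit in $\langle\nu(t_j),u-x(t_j)\rangle\le0$ gives $z-y\in C_y$. Therefore $\mathcal P_{\mathcal H}(z)=y$. □

### 3.2 Uniqueness

Motzkin's theorem [14] says that a closed set is convex if every point of the space has a unique projection onto it. The following analogue assumes uniqueness only on tangent lines.

**Theorem 3.2.** If (U) holds, then $\mathcal M$ is contained in the relative boundary of $\mathcal H$.

*Proof.* Fix $y\in\mathcal M$. Let $\mathcal M_0$ be its connected component, and let $p\in\mathcal M_0$ be farthest from $y$. Then $p-y$ is nonzero and normal at $p$, so $\|p+w-y\|>\|w\|$ for $w\in T_p$. Thus

$$\mathcal P_{\mathcal M}(p+w)\ne y\quad\text{for all }w\in T_p.\tag{3.1}$$

Choose a field $V$ on $\mathcal M_0$ as in (T2). The maps $x\mapsto\mathcal P_{\mathcal M}(x+tV(x))$ are jointly continuous in $(x,t)$ and start at the identity. By connectedness and (T1), each maps $\mathcal M_0$ onto itself. So for every positive integer $j$ there is $x_j$ with

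$$\mathcal P_{\mathcal M}(x_j+v_j)=y,\qquad v_j=jV(x_j).$$

If a subsequence of $v_j$ converged to some $w$, then along it $V(x_j)\to0$. This would force $x_j\to p$ and $w\in T_p$, contradicting (3.1). Hence $\|v_j\|\to\infty$.

By (2.1), any accumulation point of $v_j/\|v_j\|$ belongs to $C_y$. It is a unit vector parallel to the affine hull of $\mathcal M$, so $y$ is a relative boundary point. □

**Corollary 3.1.** If $\dim\mathcal M=n-1$, then each of (H), (U) and (F) holds if and only if $\mathcal M$ is the boundary of a convex body.

*Proof.* A compact hypersurface cannot lie in a hyperplane, so $\mathcal H$ has nonempty interior. If $\mathcal M=\partial\mathcal H$, then $x+T_x$ is a supporting hyperplane. Its points project onto $\partial\mathcal H$, which gives (H).

If (U) holds, then $\mathcal M\subseteq\partial\mathcal H$ by Theorem 3.2. By invariance of domain, $\mathcal M$ is open as well as closed in the topological sphere $\partial\mathcal H$, so the two coincide.

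Assume (F). For almost every $h$, the function $\langle h,\cdot\rangle$ on $\mathcal M$ has only nondegenerate critical points, one global maximizer and one global minimizer. At each critical point, some $\mathrm{II}_x(v,v)$ is a nonzero multiple of $h$. By Theorem 3.1, that point is a global extremum. There are therefore exactly two critical points, and in particular $\mathcal M$ is connected. By the Chern–Lashof theorem [6], a compact connected hypersurface on which almost every linear function has exactly two critical points bounds a convex body. □

### 3.3 Smooth Paths Sets

Following [2, Definitions 3.2 and 3.3], a *paths set* assigns to each $x\in\mathcal M$ and each unit $v\in T_x$ a smooth curve $\gamma:[0,\infty)\to\mathcal M$ with $\gamma(0)=x$ and $\gamma'(0)=v$. It is *$(L,M)$-smooth* if all these curves satisfy

$$\|\gamma(t)-\gamma(s)\|\le M|t-s|,\qquad\|\gamma'(t)-v\|\le Lt\qquad(s,t\ge0).$$

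**Theorem 3.3.** Every $(L,M)$-smooth paths set has $L\ge\rho$ and $M\ge1$. If (H) holds, then (1.1) is a $(\rho,1)$-smooth paths set.

*Proof.* The lower bounds follow from $\|\gamma'(0)\|=1$ and $\mathcal P_{N_x}\gamma''(0)=\mathrm{II}_x(v,v)$.

Assume (H). Then $\gamma(t)=\mathcal P_{\mathcal H}(x+tv)$ is 1-Lipschitz. Moreover, $\nu(t)=x+tv-\gamma(t)$ belongs to $C_{\gamma(t)}$, so $S_\nu\preceq0$.

By (2.2), the map $(y,\nu)\mapsto y+\nu$ on the normal bundle is a local diffeomorphism wherever $I-S_\nu$ is invertible. The continuous curve $(\gamma,\nu)$ is therefore smooth. Split $v=v_T+v_N$ into its tangent and normal parts at $\gamma(t)$. Differentiating $\gamma+\nu=x+tv$ gives

$$\gamma'=(I-S_\nu)^{-1}v_T.$$

In particular, $\gamma'(0)=v$.

Put $\tau=\rho t$. Comparison with the geodesic gives

$$\|\nu(t)\|\le\|x+tv-\exp_x(tv)\|\le\rho t^2/2.$$

Hence the eigenvalues of $B=I-(I-S_\nu)^{-1}$ lie in $[0,\min\{1,\tau^2/2\}]$, and

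$$\|\gamma'-v\|^2=\|v_N\|^2+\|Bv_T\|^2\le\min\{1,\ \|v_N\|^2+\tau^4/4\}.\tag{3.2}$$

This settles the case $\tau\ge1$.

For $\tau\le1$, let $\sigma=\|v_N\|^2$. By (2.2) and $\|\gamma'\|\le1$,

$$|\sigma'|=2|\langle v_N,\mathrm{II}(\gamma',v_T)\rangle|\le2\rho\sqrt{\sigma(1-\sigma)}.$$

So the continuous function $\arcsin\sqrt\sigma$ starts at zero and has derivative at most $\rho$ wherever $0<\sigma<1$. It follows that $\sigma\le\sin^2\tau$. Substituting in (3.2),

$$\|\gamma'-v\|^2\le\tau^2-\frac{\tau^4}3+\frac{2\tau^6}{45}+\frac{\tau^4}4\le\tau^2.\qquad\square$$

**Remark 3.1.** Under (H), DSGM can thus be run along (1.1) with stepsizes $1/\kappa(\mu_j)$, where, in the notation of [2, (4.4)],

$$\kappa(\mu)=L_f+\rho(\|A\|L_g+U_f)+\|A\|^2/\mu.$$

No paths set, including the geodesic one, gives a smaller value in that formula. This improves the constants in [2] and leaves the order of convergence unchanged.

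## 4 Spectral Manifolds

### 4.1 The Setting

A set of matrices is spectral if membership depends only on eigenvalues, or only on singular values. Cartan decompositions allow us to treat these cases together.

Let $\mathfrak g=\mathfrak k\oplus\mathfrak p$ be a Cartan decomposition of a noncompact real simple Lie algebra. We use the standard inner product, up to a positive factor, so that $\operatorname{ad}\mathfrak k$ is skew-symmetric and $\operatorname{ad}\mathfrak p$ is symmetric. The compact connected group $K$ generated by $\exp(\operatorname{ad}\mathfrak k)$ acts orthogonally and irreducibly on $\mathbb R^n=\mathfrak p$.

**Definition 4.1** (spectral manifold)**.** A manifold $\mathcal M\subseteq\mathfrak p$ is *spectral* if it is $K$-invariant.

Fix a maximal abelian subspace $\mathfrak a\subseteq\mathfrak p$. Let $\Delta\subseteq\mathfrak a$ be the restricted root system, and let $W$ be the group generated by the reflections $s_\alpha$, $\alpha\in\Delta$. In the three main examples, $\mathfrak a$ consists of the diagonal matrices.

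| $\mathfrak g$ | $\mathfrak p$ | Action | Roots |
|---|---|---|---|
| $\mathfrak{sl}(d,\mathbb R)$ | traceless symmetric matrices | $UxU^T$ | $e_i-e_j$ |
| $\mathfrak{so}(d,p)$, $d>p$ | $\mathbb R^{d\times p}$ | $UxV^T$ | $\pm e_i\pm e_j,\ \pm e_i$ |
| $\mathfrak{so}(p,p)$, $p\ge3$ | $\mathbb R^{p\times p}$ | $UxV^T$ | $\pm e_i\pm e_j$ |

Here $U,V$ are special orthogonal and $i\ne j$. For $a\in\mathfrak a$, put

$$\Delta_a=\{\alpha\in\Delta:\langle\alpha,a\rangle>0\}.$$

We call $a$ *regular* if it is orthogonal to no root. We use the following standard facts [4, 9, 11].

- **(S1)** The system $\Delta$ is irreducible and spans $\mathfrak a$, and $W$ acts irreducibly on $\mathfrak a$. Two nonzero vectors in the same closed Weyl chamber have positive inner product.
- **(S2)** Every $K$-orbit meets $\mathfrak a$ in exactly one $W$-orbit. An element of $\mathfrak p$ commuting with $a\in\mathfrak a$ can be moved into $\mathfrak a$ by an element of $K$ fixing $a$.
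- **(S3)** (Kostant's convexity theorem.) For $a\in\mathfrak a$, we have $\mathcal P_{\mathfrak a}(Ka)=\operatorname{conv}(Wa)$. Consequently, for $h\in\mathfrak a$, the maxima of $\langle h,\cdot\rangle$ over $Ka$ and $Wa$ agree. They are attained at $a$ if and only if $\langle\alpha,h\rangle\ge0$ for all $\alpha\in\Delta_a$.
- **(S4)** The complement $\mathfrak a^\perp\subseteq\mathfrak p$ is an orthogonal sum of nonzero spaces $\mathfrak p_\alpha=\mathfrak p_{-\alpha}$. For every root $\alpha$ and unit $\xi\in\mathfrak p_\alpha$, there is $X_\xi\in\mathfrak k$ with
$$[X_\xi,h]=\langle\alpha,h\rangle\xi\quad(h\in\mathfrak a),\qquad[X_\xi,\xi]=-\alpha.$$
- **(S5)** The tangent space of an orbit at $x$ is $[x,\mathfrak k]$, and its normal space is $\{\nu\in\mathfrak p:[x,\nu]=0\}$. At $a\in\mathfrak a$, the tangent space equals $\bigoplus_{\alpha\in\Delta_a}\mathfrak p_\alpha$.

By (S1), (S2) and compactness, there is $c_0>0$ such that

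$$\max_{k\in K}\langle z,kz'\rangle\ge c_0\|z\|\|z'\|\quad\text{for all }z,z'\in\mathfrak p.\tag{4.1}$$

**Definition 4.2** (non-obtuse orbit)**.** An orbit $Ka$, with $0\ne a\in\mathfrak a$, is *non-obtuse* if $\langle\alpha,\beta\rangle\ge0$ for all $\alpha,\beta\in\Delta_a$.

### 4.2 The Classification

We first record the effect of a step in a root direction.

**Lemma 4.1.** Let $\mathcal M$ be spectral, $q\in\mathcal M\cap\mathfrak a$ and $\alpha\in\Delta_q$. For a unit vector $\xi\in\mathfrak p_\alpha$:

(a) $\xi\in T_q$ and $\mathrm{II}_q(\xi,\xi)=-\mathcal P_{N_q}\alpha/\langle\alpha,q\rangle$;

(b) for every $s\ge0$, the orbit of $q+s\alpha$ contains a point $q+t\xi$.

*Proof.* By (S4), the group generated by $X_\xi$ rotates the plane spanned by $\alpha$ and $\xi$, and fixes $\mathfrak a\cap\alpha^\perp$. It moves $q$ along a circle in $\mathcal M$ of radius $r=\langle\alpha,q\rangle/\|\alpha\|$. At $q$, this circle has unit tangent $\xi$ and curvature vector $-\alpha/\langle\alpha,q\rangle$, which proves (a).

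The same group moves $q+t\xi$ to $q+(\sqrt{r^2+t^2}-r)\alpha/\|\alpha\|$, which proves (b). □

The next proof includes two computations that are standard in submanifold geometry, namely the second fundamental form of an orbit and its normal parallel transport; see [3].

**Lemma 4.2.** A non-obtuse orbit $\mathcal M=Ka$ satisfies (H), and

$$\rho=\max_{\alpha\in\Delta_a}\frac{\|\alpha\|}{\langle\alpha,a\rangle}.\tag{4.2}$$

*Proof.* We verify the hypotheses of Lemma 3.1. Let $v\in T_a$ and $h=-\mathrm{II}_a(v,v)$. By (S2) and (S5), after applying an element of $K$ that fixes $a$, we may assume that $h\in\mathfrak a$.

Write $v=\sum_{\alpha\in\Delta_a}t_\alpha\xi_\alpha$ with unit vectors $\xi_\alpha\in\mathfrak p_\alpha$, and let

$$X=\sum_{\alpha\in\Delta_a}\frac{t_\alpha}{\langle\alpha,a\rangle}X_{\xi_\alpha}.$$

The curve $e^{t\operatorname{ad}X}a$ has initial velocity $v$ and initial acceleration $[X,v]$. For $h'\in\mathfrak a\subseteq N_a$, it follows that

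$$\langle h,h'\rangle=-\langle[X,v],h'\rangle=\langle v,[X,h']\rangle.$$

By (S4), this means

$$h=\sum_{\alpha\in\Delta_a}t_\alpha^2\frac{\alpha}{\langle\alpha,a\rangle}.\tag{4.3}$$

Together with Lemma 4.1(a), this proves (4.2). Since the orbit is non-obtuse, (4.3) also gives $\langle\beta,h\rangle\ge0$ for all $\beta\in\Delta_a$. Thus $h\in C_a$ by (S3). By homogeneity and Theorem 3.1, (F) holds.

Now let $x(t)$ be a smooth curve in $\mathcal M$, and let $X(t)\in\mathfrak k$ be the least-norm solution of $[X,x]=x'$. It is smooth in $t$, because the linear system has constant rank. As $\operatorname{ad}x$ is symmetric, $X=[x,w]$ for some $w\in\mathfrak p$.

Solve $k'=(\operatorname{ad}X)k$ with $k(0)=I$. Then $k(t)\in K$ and $k(t)x(0)=x(t)$. For $\nu_0\in N_{x(0)}$, the field $\nu=k\nu_0$ is normal, so $[x,\nu]=0$. The Jacobi identity gives

$$\nu'=[[x,w],\nu]=[x,[w,\nu]]\in T_x.$$

Hence parallel transport is given by $k(t)$. This map preserves $\mathcal M$, and so carries $C_{x(0)}$ onto $C_{x(t)}$. □

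We can now prove the main result. In contrast with Example 3.2, all three properties coincide.

**Theorem 4.1.** For a connected spectral manifold $\mathcal M$, the following are equivalent.

(a) The hull identity (H) holds.

(b) Property (U) holds.

(c) Property (F) holds.

(d) $\mathcal M$ is the boundary of a convex body in $\mathfrak p$, or a non-obtuse orbit.

In that case, (1.1) is a smooth paths set with the optimal constants $(\rho,1)$.

*Proof.* Corollary 3.1 and Lemma 4.2 show that (d) implies (a), and (a) implies (b) and (c). The last assertion is Theorem 3.3. It remains to derive (d) from either (U) or (F).

Note that $0\notin\mathcal M$, since otherwise $T_0$ would be a nonzero proper $K$-invariant subspace. Let $Q=\mathcal M\cap\mathfrak a$, and let $Q_0$ be a connected component of $Q$. By Lemma A.1 in the appendix, $Q_0$ is a compact manifold, possibly a point, that is open in $Q$ and satisfies

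$$T_qQ_0=\mathcal P_{\mathfrak a}(T_q\mathcal M)\quad(q\in Q_0).\tag{4.4}$$

Let $\Delta_0$ be the set of roots that are positive on all of $Q_0$. A root $\beta\notin\pm\Delta_0$ vanishes at some point of $Q_0$. The reflection $s_\beta$ fixes that point and preserves $Q$, so

$$s_\beta Q_0=Q_0\quad\text{for }\beta\notin\pm\Delta_0.\tag{4.5}$$

**Case 1: $\Delta_0\ne\emptyset$.** We claim that

$$\alpha\in C_y\quad\text{for all }\alpha\in\Delta_0\text{ and }y\in Q_0.\tag{4.6}$$

Suppose first that (U) holds. By Lemma 4.1(b), $q+s\alpha$ has a unique projection for all $q\in Q_0$ and $s\ge0$. By (S3), each orbit has a point nearest to $q+s\alpha$ that lies in $\mathfrak a$, so this projection belongs to $Q$.

The maps $q\mapsto\mathcal P_{\mathcal M}(q+s\alpha)$ therefore form a homotopy of self-maps of $Q_0$ starting at the identity. By (T1), each $y\in Q_0$ equals $\mathcal P_{\mathcal M}(q_s+s\alpha)$ for some $q_s\in Q_0$. Letting $s\to\infty$ and using (2.1) proves (4.6).

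Suppose instead that (F) holds, and let $q$ minimize $\langle\alpha,\cdot\rangle$ over $Q_0$. By (4.4), $\alpha\in N_q$. Lemma 4.1(a) and Theorem 3.1 then give $\alpha\in C_q$. So the minimum of $\langle\alpha,\cdot\rangle$ over $Q_0$ equals its maximum over $\mathcal M$, which again proves (4.6).

Next, the span of $\Delta_0$ is $W$-invariant. For $\beta\in\pm\Delta_0$, it is preserved by $s_\beta$ because it contains $\beta$. For the other roots, (4.5) shows that $s_\beta$ permutes $\Delta_0$. Hence $\Delta_0$ spans $\mathfrak a$. By (4.6), every element of $\Delta_0$ is constant on $Q_0$. Thus $Q_0$ is a single point $a$, isolated in $Q$, and $\Delta_0=\Delta_a$.

By (S3), an orbit in $\mathcal M$ that passes sufficiently close to $a$ contains an equally close point of $Q$, and so equals $Ka$. Thus $Ka$ is open and closed in $\mathcal M$, and $\mathcal M=Ka$. Finally, (4.6) and the last part of (S3) give $\langle\alpha,\beta\rangle\ge0$ for all $\alpha,\beta\in\Delta_a$.

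**Case 2: $\Delta_0=\emptyset$.** By (4.5), $Q_0$ is $W$-invariant. It lies in no hyperplane $\alpha^\perp$, since otherwise it would lie in $\bigcap_{w\in W}(w\alpha)^\perp=\{0\}$. Each $s_\alpha$ is thus a nonidentity isometry of the connected manifold $Q_0$, and its fixed set is nowhere dense.

Consequently, $Q_0$ contains a regular point $q$. By (S5),

$$\mathfrak a^\perp\subseteq T_q,\qquad N_q\subseteq\mathfrak a.$$

We show that $\dim\mathcal M=n-1$, after which Corollary 3.1 gives (d).

Suppose that (U) holds, and let $\Sigma\subseteq\mathfrak p$ be the sphere of radius $R=\|q\|/c_0$ about the origin. Take $z\in\Sigma$ and $b\in Kz\cap\mathfrak a$. By (4.1) and (S3), the support function of $\operatorname{conv}(Wb)$ at any $h\in\mathfrak a$ is at least $\|q\|\|h\|$. Hence

$$q\in\operatorname{conv}(Wb)=\mathcal P_{\mathfrak a}(Kz).$$

So the orbit of $z$ meets $q+\mathfrak a^\perp\subseteq q+T_q$. It follows that $\mathcal P_{\mathcal M}$ is single-valued on all of $\Sigma$.

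The point $\mathcal P_{\mathcal M}(z)$ is nonzero and is nearest to $z$ in its own orbit. By (4.1), $\langle z,\mathcal P_{\mathcal M}(z)\rangle>0$. The self-map

$$z\mapsto R\,\mathcal P_{\mathcal M}(z)/\|\mathcal P_{\mathcal M}(z)\|$$

of $\Sigma$ is therefore homotopic to the identity, and is onto by (T1). Hence the smooth radial map $\mathcal M\to\Sigma$ is onto, which forces $\dim\mathcal M=n-1$.

Suppose instead that (F) holds, and let

$$D=\{\nu\in N_q:\langle\nu,\alpha\rangle\ge0\text{ for all }\alpha\in\Delta_q\}.$$

This is the intersection of $N_q$ with the closed Weyl chamber of $q$. By Lemma 4.1(a), Theorem 3.1 and (S3),

$$\mathcal P_{N_q}\alpha\in C_q\subseteq D\quad\text{for all }\alpha\in\Delta_q.$$

If $0\ne\nu\in D$ and $\mathcal P_{N_q}\alpha\ne0$, then (S1) gives

$$\langle\nu,\alpha\rangle=\langle\nu,\mathcal P_{N_q}\alpha\rangle>0.$$

So every nontrivial inequality defining $D$ is strict away from the origin, and $D\setminus\{0\}$ is both open and closed in $N_q\setminus\{0\}$. It is nonempty because $\Delta_q$ spans $\mathfrak a$. It is a proper subset because a chamber contains no line. Thus $N_q\setminus\{0\}$ is disconnected, and $\dim N_q=1$. □

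### 4.3 The List of Orbits

The non-obtuse orbits are closely related to the classical minuscule weights. We number the fundamental weights $\omega_i$ as in [4].

**Theorem 4.2.** Let $a\ne0$ lie in the dominant chamber. Then $Ka$ is non-obtuse if and only if $a$ is a positive multiple of a weight in the following table.

| Type of $\Delta$ | Weights |
|---|---|
| $A_r$ | $\omega_1,\dots,\omega_r$ |
| $B_r,\ C_r,\ BC_r$ | $\omega_1,\ \omega_r$ |
| $D_r$ | $\omega_1,\ \omega_{r-1},\ \omega_r$ |
| $E_6$ | $\omega_1,\ \omega_6$ |
| $E_7$ | $\omega_7$ |
| $E_8,\ F_4,\ G_2$ | none |

*Proof.* In types $A$, $D$ and $E$, two members of $\Delta_a$ form an obtuse angle exactly when their sum is a root. Let $\ell(\alpha)$ be the sum of the coefficients of $\alpha$ on those simple roots that belong to $\Delta_a$. Then $\Delta_a=\{\alpha:\ell(\alpha)\ge1\}$.

If the highest root has $\ell=1$, no such sum is a root. Otherwise, write the highest root as a sum of simple roots whose partial sums are all roots. The first partial sum with $\ell=2$ is a sum of two members of $\Delta_a$. So the orbit is non-obtuse exactly when $a$ is a multiple of some $\omega_i$ whose simple root has coefficient one in the highest root. The tables in [4] give the stated indices.

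In types $B$, $C$ and $BC$, the root directions are $\pm e_i$ and $\pm e_i\pm e_j$, and $a_1\ge\dots\ge a_r\ge0$. If $a_i>a_j>0$, then $e_i-e_j$ and $e_j$ form an obtuse pair. Otherwise, $a$ is a multiple of $e_1+\dots+e_k$. For $1<k<r$, the pair $e_1-e_r$, $e_2+e_r$ is obtuse. For $k=1$ the directions in $\Delta_a$ are $e_1$ and $e_1\pm e_j$, and for $k=r$ they are $e_i$ and $e_i+e_j$. Neither set contains an obtuse pair.

The system $F_4$ consists of $B_4$ and the vectors $\frac12(\pm1,\pm1,\pm1,\pm1)$. Up to signed permutations and scaling, the preceding paragraph leaves only two candidates. For $a=e_1$, the pair $\frac12(1,1,1,1)$, $\frac12(1,-1,-1,-1)$ is obtuse. For $a=(1,1,1,1)$, so is the pair $e_1$, $\frac12(-1,1,1,1)$.

In $G_2$, an open half-plane contains five consecutive root directions, and the outer two form an angle of $120^\circ$. □

Applying Theorems 4.1 and 4.2 to the first two examples of Section 4.1 gives the following.

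**Corollary 4.1.** Let $\mathcal M$ be connected.

(a) Suppose that $\mathcal M\subseteq\mathbb R^{d\times p}$, $d>p$, and that membership depends only on singular values. Then each of (H), (U) and (F) holds exactly when $\mathcal M$ is one of the following:

- the unit sphere of an orthogonally invariant norm;
- a positive multiple of the Stiefel manifold;
- the set of rank-one matrices of a fixed norm.

(b) Suppose that $\mathcal M$ consists of symmetric matrices with a fixed trace, and that membership depends only on eigenvalues. Then each of (H), (U) and (F) holds exactly when $\mathcal M$ is one of the following:

- the boundary of a convex body in the trace hyperplane;
- an isospectral manifold with exactly two distinct eigenvalues, that is, a Grassmannian.

**Example 4.1.** By (4.2), the optimal constant $L$ equals $1$ on the Stiefel manifold with $d>p$, and $1/\sqrt2$ on $SO(p)$ with $p\ge3$. It equals $\sqrt2$ on the Grassmannian of orthogonal projectors, and on the unit rank-one matrices with $d>p\ge2$.

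**Example 4.2.** An isospectral manifold with at least three distinct eigenvalues satisfies none of the three properties. For instance, take

$$x=\operatorname{diag}(1,0,-1),\qquad v=e_1e_2^T+e_2e_1^T.$$

The eigenvalues of $x+tv$ are $\frac12\pm\sqrt{\frac14+t^2}$ and $-1$. At $t=\sqrt2$, the $(3,3)$ entry of the projection jumps from $-1$ to $0$. By Theorem 4.1, no other retraction on this manifold can restore (1.3). In the projector-tuple model of the same flags, however, (1.3) is attainable by Example 3.1.

All three properties also fail for $d\times p$ partial isometries of rank $1<k<p$, where $d\ge p$. This includes the essential matrices of computer vision, whose singular values are $(1,1,0)$.

## 5 Tensor Power Embeddings

Although the hull identity is rare among spectral manifolds, it can always be achieved by changing the embedding. By smoothness and compactness, there is $\Gamma\ge1$ such that, for all $x,y\in\mathcal M$ and $v\in T_x$,

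$$\|\mathcal P_{N_y}(x-y)\|\le\Gamma\|x-y\|^2,\qquad\|\mathcal P_{N_y}v\|\le\Gamma\|x-y\|\|v\|.\tag{5.1}$$

Applying the second inequality along a geodesic shows that $\rho\le\Gamma$.

**Theorem 5.1.** Suppose that $\mathcal M$ lies in the unit sphere and that $\langle x,u\rangle\ge0$ for all $x,u\in\mathcal M$. Let $\phi(x)=x^{\otimes m}$ be the Veronese map of degree $m\ge256\Gamma^2$. Then $\phi$ is an embedding of $\mathcal M$ that multiplies lengths by $\sqrt m$, and $\phi(\mathcal M)$ satisfies (H).

*Proof.* The first assertion follows from $\langle\phi(x),\phi(u)\rangle=\langle x,u\rangle^m$ and $T_x\perp x$.

Fix $x\in\mathcal M$ and $v\in T_x$. Put $z=\phi(x)+D\phi(x)v$ and

$$\psi(u)=\langle z,\phi(u)\rangle=\langle x,u\rangle^{m-1}\langle x+mv,u\rangle.$$

Let $y$ maximize $\psi$ over $\mathcal M$, and write $P=\psi(y)\ge\psi(x)=1$ and $\delta=\|x-y\|$. We will prove that

$$P-\psi(u)\ge1-\langle y,u\rangle^m\quad\text{for all }u\in\mathcal M.\tag{5.2}$$

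This says that $\langle z-\phi(y),\phi(u)-\phi(y)\rangle\le0$, so $\phi(y)$ is the projection of $z$ onto the convex hull.

*Step 1: $y$ is close to $x$.* Follow a unit-speed geodesic from $x$ in the direction of $v$ (any direction if $v=0$) for time $m^{-1/2}$. Its endpoint $u$ satisfies

$$\langle x,u\rangle\ge1-\frac1{2m},\qquad\langle v,u\rangle\ge\|v\|\Big(\frac1{\sqrt m}-\frac\Gamma{2m}\Big)\ge\frac{\|v\|}{2\sqrt m}.$$

By Bernoulli's inequality, $P\ge\psi(u)\ge\frac14(1+\sqrt m\|v\|)$.

On the other hand, $\langle x,y\rangle=1-\delta^2/2$ and $\langle v,y\rangle\le\delta\|v\|$. With $r=\sqrt m\,\delta$, this gives

$$P\le e^{-r^2/4}\big(1+r\sqrt m\|v\|\big).$$

Since $re^{-r^2/4}<\frac14$ for $r\ge4$, the two bounds force $r<4$. Hence $\Gamma\delta\le\frac14$.

*Step 2: the logarithmic gradient is close to $y$.* Both $\langle x,y\rangle$ and $\langle x+mv,y\rangle$ are positive. Define

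$$w=\frac1m\nabla\log\psi(y)=\frac{m-1}m\frac{x}{\langle x,y\rangle}+\frac1m\frac{x+mv}{\langle x+mv,y\rangle}.$$

Optimality of $y$ gives $w\in N_y$, and $\langle w,y\rangle=1$. Thus $\eta=w-y$ is the projection of $w$ onto $N_y\cap y^\perp$.

Write $w=\lambda x+\tilde v$ with $\tilde v\in T_x$. Then $|\lambda|\le1+\|\eta\|$ and $\|\tilde v\|\le\|w-x\|\le\delta+\|\eta\|$. Projecting $w-\lambda y=\lambda(x-y)+\tilde v$ onto $N_y\cap y^\perp$ and using (5.1), we get

$$\|\eta\|\le\Gamma\delta^2(1+\|\eta\|)+\Gamma\delta(\delta+\|\eta\|)\le2\Gamma\delta^2+\tfrac12\|\eta\|.$$

So $\|\eta\|\le4\Gamma\delta^2$.

*Step 3: a global bound.* Let $\varepsilon=8\Gamma^2\delta^2\le\frac12$. For $u\in\mathcal M$, put

$$s=1-\langle y,u\rangle=\tfrac12\|u-y\|^2\in[0,1].$$

By (5.1), $\langle\eta,u\rangle=\langle\eta,u-y\rangle\le\varepsilon s$. If $\langle x+mv,u\rangle\ge0$, the inequality of arithmetic and geometric means gives $\psi(u)\le P\langle w,u\rangle^m$. Otherwise $\psi(u)\le0$. In both cases,

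$$\psi(u)\le P\big(1-(1-\varepsilon)s\big)^m.\tag{5.3}$$

Taking $u=x$ in (5.3) yields

$$1/P\le e^{-m\delta^2/4}\le e^{-2\varepsilon}\le1-\varepsilon.$$

By convexity, the right-hand side of (5.3) is at most $P[(1-\varepsilon)(1-s)^m+\varepsilon]$. Therefore

$$P-\psi(u)\ge P(1-\varepsilon)\big(1-(1-s)^m\big)\ge1-(1-s)^m,$$

which is (5.2). □

**Corollary 5.1.** Every compact Riemannian manifold of positive dimension, without boundary, has an isometric embedding in a Euclidean space that satisfies (H).

*Proof.* By Nash's theorem [15], the manifold has a smooth isometric embedding in some cube $[-R/2,R/2]^N$. The map

$$x\mapsto\big(R\cos(x_i/R),\,R\sin(x_i/R)\big)_{i=1}^N$$

embeds this cube isometrically in a sphere, with all inner products between image points positive. Rescale to the unit sphere, apply Theorem 5.1, and rescale again to restore the metric. Scaling preserves (H). □

## References

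[1] P.-A. Absil and J. Malick, *Projection-like retractions on matrix manifolds*, SIAM J. Optim. **22** (2012), 135–158.

[2] A. Beck and I. Rosset, *A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds*, SIAM J. Optim. **33** (2023). Numbering refers to the version of February 16, 2023.

[3] J. Berndt, S. Console, and C. Olmos, *Submanifolds and holonomy*, 2nd ed., CRC Press, 2016.

[4] N. Bourbaki, *Lie groups and Lie algebras, Chapters 4–6*, Springer, 2002.

[5] R. W. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl. **146** (1991), 79–91.

[6] S. S. Chern and R. K. Lashof, *On the total curvature of immersed manifolds*, Amer. J. Math. **79** (1957), 306–318.

[7] A. Daniilidis, D. Drusvyatskiy, and A. S. Lewis, *Orthogonal invariance and identifiability*, SIAM J. Matrix Anal. Appl. **35** (2014), 580–598.

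[8] V. Guillemin and A. Pollack, *Differential topology*, Prentice-Hall, 1974.

[9] S. Helgason, *Differential geometry, Lie groups, and symmetric spaces*, Academic Press, 1978.

[10] B. Jiang, S. Ma, A. M.-C. So, and S. Zhang, *Vector transport-free SVRG with general retraction for Riemannian optimization: complexity analysis and practical implementation*, arXiv:1705.09059, 2017.

[11] B. Kostant, *On convexity, the Weyl group and the Iwasawa decomposition*, Ann. Sci. École Norm. Sup. (4) **6** (1973), 413–455.

[12] Z. Lai, L.-H. Lim, and K. Ye, *Simpler Grassmannian optimization*, arXiv:2009.13502, 2020.

[13] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, *Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods*, SIAM J. Optim. **31** (2021), 1605–1634.

[14] T. Motzkin, *Sur quelques propriétés caractéristiques des ensembles convexes*, Atti Accad. Naz. Lincei Rend. **21** (1935), 562–567.

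[15] J. Nash, *The imbedding problem for Riemannian manifolds*, Ann. of Math. **63** (1956), 20–63.

## A A Lemma on Spectral Manifolds

For symmetric matrices, the correspondence between spectral manifolds and manifolds of eigenvalues is treated in [7]. We prove the version needed in Section 4.

**Lemma A.1.** Let $\mathcal M$ be spectral and $q\in Q=\mathcal M\cap\mathfrak a$. Near $q$, the set $Q$ is a smooth submanifold, and $T_qQ=\mathcal P_{\mathfrak a}(T_q\mathcal M)$.

*Proof.* The centralizer of $q$ in $\mathfrak g$ is invariant under the Cartan involution, and is therefore reductive. Its intersection with $\mathfrak p$ splits orthogonally as

$$\mathfrak c=\mathfrak z\oplus\mathfrak c_1\oplus\dots\oplus\mathfrak c_l,$$

where $\mathfrak z\ni q$ comes from the center and the $\mathfrak c_j$ come from the noncompact simple ideals. For each $j$, a connected subgroup $K_j\subseteq K$ acts irreducibly and nontrivially on $\mathfrak c_j$, and fixes the other summands pointwise. Since $\mathfrak a$ is maximal abelian in $\mathfrak c$,

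$$\mathfrak a=\mathfrak z\oplus\bigoplus_j(\mathfrak a\cap\mathfrak c_j).\tag{A.1}$$

By (S5), $\mathfrak c^\perp$ is the tangent space of the orbit $Kq\subseteq\mathcal M$. Hence $\mathcal M$ meets $\mathfrak c$ transversally at $q$. Near $q$, the intersection is a manifold with tangent space $V=T_q\mathcal M\cap\mathfrak c$, and $T_q\mathcal M=V\oplus\mathfrak c^\perp$.

The space $V$ is invariant under every $K_j$. Therefore

$$V=V_0\oplus\bigoplus_{j\in J}\mathfrak c_j\tag{A.2}$$

for some subspace $V_0\subseteq\mathfrak z$ and some index set $J$.

Write $\mathcal M\cap\mathfrak c$ locally as a graph $\{q+v+\Phi(v)\}$ over $V$, where $\Phi$ takes values in $\mathfrak c\cap V^\perp$, $\Phi(0)=0$ and $D\Phi(0)=0$. For $j\notin J$, the group $K_j$ preserves the graph and fixes $q+v$, so it fixes $\Phi(v)$. Thus $\Phi(v)$ has no component in any $\mathfrak c_j$, and $\Phi(v)\in\mathfrak z\subseteq\mathfrak a$.

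It follows that $Q$ is locally the graph of $\Phi$ over $V\cap\mathfrak a$. By (A.1) and (A.2), its tangent space is

$$V\cap\mathfrak a=\mathcal P_{\mathfrak a}(V)=\mathcal P_{\mathfrak a}(T_q\mathcal M).\qquad\square$$
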